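# Modeling log-concave densities with input convex networks is hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a log-concave density in $\mathbb R^d$ whose energy is computed by a neural network of constant depth and polynomial size. For a constant $\alpha>0$, it has total variation distance at least $1-\exp(-d^\alpha)$ from every density defined by an input convex neural network of size $\exp(d^\alpha)$. The bound allows any depth, weights and convex activations, as well as latent variables and mixtures. The construction is explicit and uses the peaks and products of Goyal and Rademacher.

## 1 Introduction

Suppose that a density is proportional to $e^{-V}$, where the energy $V$ is convex and is computed by a small neural network. Can it be approximated by a small model that is log-concave by design? The question concerns only the size of the model, so the learner may have unlimited samples and time. We show that the answer is no for input convex neural networks (ICNNs), the standard way to enforce convexity. It remains no if we also allow marginalization and convolution.

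ICNNs were introduced by Amos, Xu and Kolter [2]. They approximate every Lipschitz convex function on a compact set [7], but this says nothing about their efficiency. Gagneux et al. [10] asked whether they capture the convex functions computed by ordinary networks of the same shape, and found a small counterexample. Hertrich and Loho [12] used extension complexity to prove exponential lower bounds for maxout ICNNs that compute the maximum weight of a matching, exactly or with small relative error on every nonnegative input. Hertrich and Stargalla [13] separated maxout ICNNs exponentially from ordinary networks for exact representation; see also Black et al. [3].

These results leave the question for densities open. They require accuracy on particular inputs, whereas a density model may be arbitrarily wrong on a set of small measure. Moreover, a density model may *integrate* over hidden variables, while extension complexity accounts only for minimizing over them.

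To state the result we fix the model class. An *ICNN of arity $r$* with input $v$ is a sequence of units
$$h_i=\psi_i(a_{i1},\dots,a_{ir}),$$
the last of which is the output. Each $a_{ij}$ is an affine function of $v$ plus a nonnegative combination of any number of earlier units. Each $\psi_i:\mathbb R^r\to\mathbb R$ is convex, and is nondecreasing in every argument that involves earlier units. ReLU and softplus ICNNs have arity one. Larger arities allow maxout and log-sum-exp units.

A *convex model* is a probability density on $\mathbb R^d$ of the form
$$q(z)=\int_{\mathbb R^l}\exp\Big(-\inf_w g(z,u,w)\Big)\,du,$$
where $g$ is an ICNN. Either of $u$ and $w$ may be absent. The *size* of the model is $l$ plus the number of units. By Prékopa's theorem $q$ is log-concave. Normalized products, convolutions and marginals of convex models are convex models, and sizes add up to a term $O(d)$.

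We measure closeness by the *overlap* $\operatorname{ov}(p,q)=\int\min(p,q)$. For densities, this is one minus the total variation distance.

**Theorem 1.** *Let $\alpha=1/230$. For every sufficiently large $d$ there is an explicit convex function $V:\mathbb R^d\to\mathbb R$ such that the density $p\propto e^{-V}$ on $[-1,1]^d$ has the following properties.*

*(a) A network of constant depth with $O(d^2)$ ReLU and squaring units computes $V$ exactly. Also, a network with three hidden layers and $O(d^2)$ units, all ReLUs, is the energy of a density on the cube within total variation distance $\exp(-d^\alpha)$ of $p$.*

*(b) Let $q$ be a mixture of at most $\exp(d^\alpha)$ convex models, each of size at most $\exp(d^\alpha)$ and arity at most $d^\alpha$. Then*
$$\operatorname{ov}(p,q)\le\exp(-d^\alpha).$$

The networks in (a) may use skip connections. Part (b) does not restrict the weights and passes to limits in total variation, so it also covers models cut off at the boundary of the cube. We have not optimized $\alpha$.

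We know of no earlier separation of this kind in total variation, even without latent variables. The closest technique is that of Fawzi [9], who used hypercontractivity to rule out small linear programs that contain the set of density matrices and have comparable Gaussian width. Lemma 7 below adapts his moment argument, in the language of pseudo-expectations [6]. Containment is a hypothesis in his theorem. We have to derive a substitute for it from an exponentially small overlap.

**An informal outline of the proof.** The plan comes from Goyal and Rademacher's lower bound for learning convex bodies [11]. They observed that low peaks can be attached independently to the $2^n$ facets of a cross-polytope, and that these peaks together carry an inverse polynomial share of the volume. Products then turn this small difference into near disjointness.

We attach a low affine peak to each of the $2^n$ linear pieces of $\|x\|_1$, the gauge of the cross-polytope. The peak over orthant $y$ is tilted in further variables $W$, in the direction of a codeword $C(y)$. An ordinary network finds the only relevant peak by reading the signs of $x$. The energy $V$ is a sum of many copies of this function on disjoint variables.

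Two facts then conflict. First, because of the product, a log-concave model with noticeable overlap must reproduce many of the peaks accurately. Convexity extends each such peak to a lower bound on the model's energy far outside its orthant. The energy is therefore large in the directions of many codewords. Second, a small convex model cannot distinguish a random codeword from a generic direction. If its energy is small on a sizeable set, it is small in the direction of almost every codeword. To carry the second fact through integration over latent variables, we use the stochastic control formula behind Borell's proof of Prékopa's theorem [4].

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $t_+=\max(t,0)$, and $\circ$ for the entrywise product. Throughout, $K$ is a sufficiently large power of two, and $\|X\|_K=(\mathbb E|X|^K)^{1/K}$ for a random variable $X$.

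A random vector $\xi$ is *$\kappa$-spread* if $\|\langle\xi,H\rangle\|_K\le\kappa|H|$ for every vector $H$. Its second moment matrix then has operator norm at most $\kappa^2$. Centering at most doubles $\kappa$. Conditioning on an event of probability at least $e^{-K}$ multiplies $\kappa$ by at most $e$.

We use three standard facts. Let $U$ be uniform on a cube $[-1,1]^D$.

* **Concentration** [14]. If $\Phi$ is $\kappa$-Lipschitz, then $\operatorname{Var}\Phi(U)\le\kappa^2$. A deviation of $t$ from the mean in a given direction has probability at most $e^{-t^2/(2\kappa^2)}$. Indeed, $U$ is a 1-Lipschitz image of a standard Gaussian vector.
* **Moments** [16]. By Khintchine's inequality, $U$ is $\sqrt K$-spread. With symmetrization, the same inequality gives $\|\sum X_j\|_K\le2\sqrt K(\sum\|X_j\|_K^2)^{1/2}$ for independent centered $X_j$. By Bonami's inequality, a quadratic polynomial $X$ in independent uniform signs satisfies $\|X\|_K\le K\|X\|_2$.
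* **Log-concave densities** [15, Theorem 5.14]. An isotropic log-concave density in $\mathbb R^D$ is at least $e^{-5D}$ times its maximum on the ball of radius $1/9$ about its mean.

We also need a standard code; see, e.g., [1]. Let $M\ge K$ be a power of two. Read a string of $K\log_2M$ signs as the coefficient bits of a polynomial $P$ over $\mathbb F_M$ of degree less than $K$. Encode the string as
$$a=\big((-1)^{\operatorname{Tr}P(t)}\big)_{t\in\mathbb F_M}.$$
Each coordinate of $a$ is the product of a nonempty set of input signs. For a uniform input, any $K$ coordinates are independent and uniform.

Finally, let $(B_t)$ be a standard Brownian motion in $\mathbb R^l$. A *control* is a bounded, progressively measurable process $(v_t)_{0\le t\le1}$ in $\mathbb R^l$.

**Theorem 2** (Boué–Dupuis [5], Borell [4]). *If $f$ is $\Lambda$-Lipschitz, then every control satisfies*
$$-\ln\mathbb E e^{-f(B_1)}\le\mathbb E\Big[f\Big(B_1+\int_0^1v_t\,dt\Big)+\frac12\int_0^1|v_t|^2dt\Big].$$
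*Equality holds for some control with $|v_t|\le\Lambda$.*

To verify this version, put $\varphi(t,u)=-\ln\mathbb Ee^{-f(u+B_{1-t})}$ and $X_t=B_t+\int_0^tv$. For $t<1$ we have $|\nabla\varphi|\le\Lambda$ and $\partial_t\varphi+\frac12\Delta\varphi=\frac12|\nabla\varphi|^2$. By Itô's formula, the right side exceeds the left by $\frac12\mathbb E\int_0^1|v_t+\nabla\varphi(t,X_t)|^2dt$. This vanishes for the solution of $dX_t=dB_t-\nabla\varphi(t,X_t)dt$.

## 3 A hard to model log-concave density

We first build a convex function on one block of variables, and then take a product. The parameters are
$$M=K^{28},\qquad N=M^2,\qquad n=2K\log_2M,\qquad b=n+N,$$
$$\theta=\frac1{30n},\qquad\lambda=\frac{\theta}{4nM^{7/4}},\qquad k=K^{173}.$$
Until the last paragraph of Section 4, the dimension is $d=kb\le2K^{229}$.

### 3.1 The inner function: One peak in each orthant

A block consists of $x\in\mathbb R^n$ and $W\in\mathbb R^{M\times M}$. Split $y\in\{\pm1\}^n$ into halves $y',y''$, and set $C(y)=a(y')a(y'')^\top$. Let
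$$R(W)=\frac{|W^\top W|^2}{256M^3}.$$
The numerator is the fourth power of the Schatten 4-norm $\|W\|_{S_4}$, so $R$ is convex. This norm dominates the operator norm. Hence, for $a',a''\in[-1,1]^M$,
$$n\lambda\,|a'^\top Wa''|\le\theta R(W)^{1/4}\le\theta+\theta(R(W)-1)_+.\tag{1}$$

Define the *base* $F_0$, the *peaks* $\ell_y$ and the inner function $F$ by
$$F_0(x,W)=\frac1n\Big(\sum_{i=1}^n\max(|x_i|,3\theta)-\theta+\theta(R(W)-1)_+\Big),$$
$$\ell_y(x,W)=\frac{\langle y,x\rangle}n+\lambda\langle C(y),W\rangle,\qquad F=\max\big(F_0,\ \max_y\ell_y\big).$$
The *cell* of $y$ is
$$Q_y=\{(x,W)\in[-1,1]^b:\ x_iy_i\ge3\theta\text{ for all }i,\ R(W)\le1\}.$$
By (1), every peak satisfies $|\ell_y|\le2$ at all points of the cube with $R(W)\le1$.

**Proposition 3.** *The function $F$ is convex and nonnegative, and it equals $\ell_y$ on $Q_y$. On the cube it is 1-Lipschitz in each coordinate. A network of constant depth with $O(M^3)$ ReLU and squaring units computes $F$ on all of $\mathbb R^b$.*

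*Proof.* The function is a maximum of convex functions, and $F_0\ge0$. If $x_iy_i\le\theta$ for some $i$, then $\max(|x_i|,3\theta)-x_iy_i\ge2\theta$, so (1) gives $\ell_y\le F_0$. Thus a peak rises above the base only inside its own orthant. On $Q_y$ we have $nF_0=\langle y,x\rangle-\theta\le n\ell_y$, so $F=\ell_y$ there. The Lipschitz bound follows from the definitions, since $|\partial R/\partial W_{ij}|\le1/(64M)$ on the cube.

Let $\tilde y_i$ be $2x_i/\theta$ clipped to $[-1,1]$. Let $\operatorname{tri}$ be the piecewise linear function with $\operatorname{tri}(2j+w)=(-1)^jw$ for $j=0,\dots,n$ and $|w|\le1$. It takes one layer of $O(n)$ ReLUs. For $|w|\le1$ and $S\subseteq[n]$, the number
$$\operatorname{tri}\Big(w+\sum_{i\in S}(1-\tilde y_i)\Big)\tag{2}$$
lies in $[-1,1]$. It equals $w\prod_{i\in S}\operatorname{sign}x_i$ when $\min_i|x_i|\ge\theta/2$.

Taking $w=1$, we compute vectors $\tilde a',\tilde a''\in[-1,1]^M$ that are the two factors of $C(\operatorname{sign}x)$ in that case. Put $\tilde\ell=\|x\|_1/n+\lambda\tilde a'^\top W\tilde a''$. If all $|x_i|>\theta$, this is the only peak that can exceed $F_0$. Otherwise (1) shows that neither $\tilde\ell$ nor any peak exceeds $F_0$. So $F=\max(F_0,\tilde\ell)$. Each multiplication takes two squaring units, and there are $O(M^3)$ multiplications. ∎

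Let $p_0\propto e^{-F}$ on $[-1,1]^b$, and put $\rho=1/(20b)$. Call a point *$t$-deep* if its $\ell_\infty$-ball of radius $t$ is contained in a cell.

**Lemma 4.** *The density $p_0$ is at most $15$ times the uniform density. It gives mass at least $1/15$ to the $2\rho$-deep points.*

*Proof.* For uniform $W$, the expansion of $\mathbb E|W^\top W|^2$ has at most $2M^3$ nonzero terms, each at most $1/5$. So $\mathbb E\|W\|_{S_4}^4\le M^3$.

Since $\|\cdot\|_{S_4}\le|\cdot|$, a point is $2\rho$-deep if
$$\|(x,W)\|_\infty\le1-2\rho,\qquad\min_i|x_i|\ge3\theta+2\rho,\qquad\|W\|_{S_4}\le2M^{3/4}.$$
A uniform point violates these conditions with probabilities at most $1/10$, $1/5$ and $1/16$. So at least half the cube is $2\rho$-deep. Now use that $F\ge0$ everywhere, that $F\le2$ on the cells, and that $2e^2<15$. ∎

### 3.2 The outer density: The product construction

For $z=(z_1,\dots,z_k)$ with $z_j\in\mathbb R^b$, define
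$$V(z)=\sum_{j=1}^kF(z_j),\qquad p=p_0^{\otimes k}.$$

*Proof of Theorem 1(a).* The first assertion follows from Proposition 3. For the second, put $F_1(x)=\sum_i\max(|x_i|,3\theta)-\theta$. Apply (2) to each entry of $W$ and sum. This gives a function $P(x,W)$, bounded by $N$ on the cube, that equals $\langle C(\operatorname{sign}x),W\rangle$ when $\min_i|x_i|\ge\theta/2$. Define
$$n\tilde F=F_1+\Big(\|x\|_1+n\lambda P-F_1-N\sum_i(\theta-|x_i|)_+\Big)_+.$$
This takes three hidden layers and $O(nN)$ ReLUs.

At points of the cube with $R(W)\le1$ we have $\tilde F=F$. For $\min_i|x_i|\ge\theta/2$ this follows from the proof of Proposition 3. Otherwise the last sum makes the bracket negative, and both functions equal $F_0$.

By concentration for $\|W\|_{S_4}$, the set $\{R>1\}$ has uniform measure at most $e^{-M}$. Both energies are nonnegative, and $e^{-F}$ has mean at least $1/15$ on the cube. So the two product densities are at distance $O(ke^{-M})\le e^{-K}$. ∎

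To use the product structure, we freeze the blocks that lie outside the cells or near their boundaries. Put $\sigma=\rho/K$. Draw $z\sim p$, and let $o_j=z_j+\sigma\zeta_j$ for independent standard Gaussian vectors $\zeta_j$.

Call block $j$ *free* if $o_j$ is $\rho$-deep, and let $y_j$ index the cell of $o_j$ in that case. Let $J$ be the set of free blocks, and write
$$m=|J|,\qquad D=mb,\qquad T=\big(J,(z_j)_{j\notin J}\big).$$
For $y=(y_j)_{j\in J}$, let $c(y)\in\mathbb R^D$ have blocks $(0,C(y_j))$.

**Lemma 5.** *Each block is free with probability at least $1/16$. Conditionally on $T$:*

1. *$y$ is uniform, and $c(y)$ is $K$-spread;*
2. *$z_J$ is $3K$-spread, and its density is at most $240^m$ times the uniform density.*

*Proof.* A block is free if $z_j$ is $2\rho$-deep and $\|\zeta_j\|_\infty\le K$. Lemma 4 gives the first assertion and, as $15\cdot16=240$, the density bound.

Given $T$, the free blocks are independent. For $\epsilon\in\{\pm1\}^n$, the map $(x,W)\mapsto(\epsilon\circ x,C(\epsilon)\circ W)$ changes the signs of rows and columns of $W$. It preserves $F$ and the law of the noise, and it sends $Q_y$ to $Q_{\epsilon\circ y}$. So in a free block, $y_j$ is uniform and $z_j$ has mean zero. The moment facts give
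$$\|\langle z_J,H\rangle\|_K\le2K\cdot240^{1/K}|H|\le3K|H|.$$

Finally, $\langle c(y),H\rangle$ is a sum of bilinear forms in codewords. Each monomial in its $K$th power involves at most $K$ coordinates of any one codeword. Its $K$th moment is therefore the same as for independent signs, and Bonami's inequality applies. ∎

Given the noisy observations, the free blocks are essentially Gaussian. The next lemma is where the product pays off. Its error term will grow like $\sqrt m$, while the effect of the peaks grows like $m$.

**Lemma 6.** *Let $\gamma=N(z_0,\sigma^2I_D)$ with $D\ge9$. Let $h:\mathbb R^D\to\mathbb R$ be convex, with $\gamma(h\le0)\ge e^{-K}$ and $\int e^{-h}d\gamma\le e^K$. If $\Delta\ge\sqrt D$ and $|z-z_0|\le\sigma\Delta$, then $h(z)\ge-4K\Delta$.*

*Proof.* We may take $z_0=0$ and $\sigma=1$. Let $t=1/\Delta$, and let $\gamma'$ be the image of $\gamma$ under $\zeta\mapsto(1-t)\zeta+tz$. Put $S=\{h\le t\,h(z)\}$. Convexity gives $\gamma'(S)\ge e^{-K}$, and Markov's inequality gives $\gamma(S)\le e^{K+th(z)}$.

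With $\eta=1-(1-t)^2\le2t$, a Gaussian integral gives
$$\int\Big(\frac{d\gamma'}{d\gamma}\Big)^2d\gamma=(1-\eta^2)^{-D/2}\exp\Big(\frac{t^2|z|^2}{1+\eta}\Big)\le e^5.$$
By Cauchy–Schwarz, $e^{-2K}\le e^{K+th(z)+5}$. Hence $h(z)\ge-(3K+5)\Delta$. ∎

## 4 Proof of the lower bound

Set
$$\kappa=20K,\qquad\tau=K^{-4},\qquad L=K/100,\qquad\delta=e^{-L}.$$

We first show that small convex models nearly satisfy Jensen's inequality for certain signed measures. Let $\Omega$ be a finite probability space, and let $\xi:\Omega\to\mathbb R^D$ be centered and $\kappa$-spread, with $D\le d$. Let $c$ be an independent $\kappa$-spread vector with $|c|\le\sqrt D$. For a function $X$ on $\Omega$, define
$$\tilde{\mathbb E}_cX=\mathbb E_\Omega\big[(1+\tau\langle c,\xi\rangle)X\big].$$
This is integration against a signed measure of total mass one. Its total variation norm is at most $1+\tau\kappa\sqrt D\le d$. For a vector-valued $v$ on $\Omega$ and a function $f$, put
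$$\operatorname{gap}(f,v)=\mathbb E_c\big(f(\tilde{\mathbb E}_cv)-\tilde{\mathbb E}_cf(v)\big)_+.$$

**Lemma 7.** *Let $f(v)=\inf_wg(v,w)$, where $g$ is an ICNN with $s$ units and arity at most $K$. Suppose that $f$ is $\Lambda$-Lipschitz and that the range of $v$ has diameter at most $\Delta$. Then*
$$\operatorname{gap}(f,v)\le6s(K+2)\,d\,\Lambda\Delta\,e^{-K}.$$

*Proof.* Fix $\varepsilon>0$. At each $\omega\in\Omega$, choose $w(\omega)$ attaining the infimum within $\varepsilon$. All units and their arguments become functions on $\Omega$. Let $\mathcal S_i$ be the span of $1$, $h_i$ and the arguments $a_{ij}$. Its dimension is at most $K+2$. Write $\eta=s(K+2)e^{-K}$.

Give $\mathcal S_i$ the norm $\|X\|=\mathbb E_\Omega|X|+e^{-K}\max|X|$. Choose an Auerbach basis, that is, a basis of unit vectors in which every coefficient of every $X$ is at most $\|X\|$ in absolute value. For a basis element $Y$, Hölder's inequality gives
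$$|\mathbb E_\Omega[\xi Y]|\le\kappa\,(\mathbb E_\Omega|Y|)^{1-1/K}(\max|Y|)^{1/K}\le e\kappa.$$
By Markov's inequality for the $K$th moment, $|\langle c,\mathbb E_\Omega[\xi Y]\rangle|\le e^2\kappa^2$ except with probability $e^{-K}$. Call $c$ *typical* if this holds for all basis elements of all the $\mathcal S_i$. This has probability at least $1-\eta$.

Fix a typical $c$. Since $\tau(K+2)e^2\kappa^2\le1$, every nonnegative $X\in\mathcal S_i$ satisfies
$$\tilde{\mathbb E}_cX\ge\mathbb E_\Omega X-\|X\|=-e^{-K}\max X.\tag{3}$$

We now remove this small negativity. For each $i$, choose $\dim\mathcal S_i$ points of $\Omega$ that maximize the absolute determinant of the evaluation matrix of a basis. By Cramer's rule, $\max|X|$ is at most the sum of $|X|$ over these points, for every $X\in\mathcal S_i$. Let $\mathcal P$ be the multiset of all chosen points, and put
$$\mathcal LX=\frac{\tilde{\mathbb E}_cX+e^{-K}\sum_{\omega\in\mathcal P}X(\omega)}{1+e^{-K}|\mathcal P|}.$$
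Then $\mathcal L1=1$, and by (3), $\mathcal LX\ge0$ for every nonnegative $X\in\mathcal S_i$. The total variation norms of $\mathcal L$ and $\mathcal L-\tilde{\mathbb E}_c$ are at most $d$ and $2\eta d$.

Write $a_i=(a_{ij})_j$, and let $A$ be an affine function supporting $\psi_i$ at $\mathcal La_i$. The function $h_i-A(a_i)$ is a nonnegative member of $\mathcal S_i$. Therefore $\psi_i(\mathcal La_i)\le\mathcal Lh_i$.

We claim that $h_i(\mathcal Lv,\mathcal Lw)\le\mathcal Lh_i$ for all $i$. If this holds for earlier units, then $a_{ij}(\mathcal Lv,\mathcal Lw)\le\mathcal La_{ij}$, with equality when $a_{ij}$ involves no earlier unit. Monotonicity of $\psi_i$ and the preceding inequality complete the induction. At the output unit we obtain
$$f(\mathcal Lv)\le\mathcal Lf(v)+d\varepsilon.$$

Replacing $\mathcal L$ by $\tilde{\mathbb E}_c$ changes each side by at most $2\eta d\Lambda\Delta$. For atypical $c$ we use the crude bound $f(\tilde{\mathbb E}_cv)-\tilde{\mathbb E}_cf(v)\le2d\Lambda\Delta$. So the gap is at most $6\eta d\Lambda\Delta+d\varepsilon$. Let $\varepsilon\to0$. ∎

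The next lemma removes the Lipschitz assumption and handles the latent variables.

**Lemma 8.** *Let $q$ be a convex model of size $s$ and arity at most $K$, with $s+d\le e^L$ and $\operatorname{ov}(p,q)\ge\delta$. There is a convex $G:\mathbb R^d\to\mathbb R$ with*
$$\int e^{-G}\le2,\qquad\operatorname{ov}(p,e^{-G})\ge\delta/2,$$
*such that $\operatorname{gap}(G,z)\le e^{-K/2}$ for all $\Omega,\xi,c$ as above and all $z:\Omega\to[-1,1]^d$.*

*Proof.* Write $\bar g=\inf_wg$. Then $e^{-\bar g(z,u)}$ is a log-concave density in dimension $\bar d=d+l\le e^L$.

*Normalization.* Let $\beta=e^{-3L}$. Suppose that $q$ has variance less than $\beta^2$ in some unit direction. Then it gives mass at least $1-\beta$ to a slab of half-width $\sqrt\beta$. Some coordinate of the direction has absolute value at least $d^{-1/2}$. Under $p$, that coordinate of $z$ has conditional density at most $4$ given the others, by Proposition 3. Hence $\operatorname{ov}(p,q)\le\beta+8\sqrt{d\beta}<\delta$, a contradiction.

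Next, subtract from $u$ its affine regression on $z$, and rescale it to have identity covariance. This changes only affine weights and an additive constant in the energy. The joint covariance is now at least $\beta^2I$. So $\bar g\le\inf\bar g+5\bar d$ on the ball of radius $\beta/9$ about the joint mean $v_0$.

*Lipschitz approximation.* Let $\Lambda=e^{5L}$ and
$$g_\Lambda(v)=\inf_{v'}\big(\bar g(v-v')+\Lambda\|v'\|_1\big)\le\bar g(v).$$
For $\varrho>0$, put $t=\varrho/(\varrho+\beta/9)$. If $|v'|\le\varrho$, convexity gives
$$\bar g\big((1-t)v+tv_0\big)\le(1-t)\bar g(v-v')+t\,\bar g\Big(v_0+\frac{\beta v'}{9\varrho}\Big)\le\bar g(v-v')+5\bar dt.$$
Thus $S_\varrho(v)=\sup_{|v'|\le\varrho}e^{-\bar g(v-v')}$ has integral at most
$$e^{5\bar dt}(1-t)^{-\bar d}\le e^{54\bar d\varrho/\beta}\le e^{\Lambda\varrho/2}.$$
Since $S_\varrho$ increases with $\varrho$,
$$e^{-g_\Lambda}\le\sup_\varrho e^{-\Lambda\varrho}S_\varrho\le\int_0^\infty\Lambda e^{-\Lambda\varrho}S_\varrho\,d\varrho.$$
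It follows that $\int e^{-g_\Lambda}\le2$. Define
$$e^{-G(z)}=\int\exp\Big(-g_\Lambda(z,u)-\frac{|u|^2}{2\Lambda^2}\Big)du.$$
This $G$ is convex by Prékopa's theorem, and $\int e^{-G}\le2$. Also $\int(q-e^{-G})_+\le l/(2\Lambda^2)\le\delta/2$, which gives the overlap bound.

*Integration.* We have $e^{-G(z)}=\mathbb Ee^{-f(z,B_1)}$, where $f(z,u)$ is $g_\Lambda(z,\Lambda u)$ plus a constant. The function $f$ is $e^{11L}$-Lipschitz. It has the form required in Lemma 7, with at most $3e^L$ units.

For each $\omega\in\Omega$, Theorem 2 gives an optimal control $v_t(\omega)$ for $f(z(\omega),\cdot)$, of norm at most $e^{11L}$. We use the same Brownian motion for every $\omega$. Put
$$X(\omega)=\Big(z(\omega),\ B_1+\int_0^1v_t(\omega)\,dt\Big).$$
For fixed $c$, the process $\tilde{\mathbb E}_cv_t$ is a finite linear combination of controls. It is therefore a control, and its norm is at most $de^{11L}$.

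Let $\Psi(v)=\sum_iH(v_i)$, where $H(t)=t^2/2$ for $|t|\le de^{11L}$ and $H$ continues along its tangents outside this interval. Apply the inequality of Theorem 2 at $\tilde{\mathbb E}_cz$, and the equality at each $z(\omega)$. This gives
$$G(\tilde{\mathbb E}_cz)-\tilde{\mathbb E}_cG(z)\le\mathbb E_B\Big[f(\tilde{\mathbb E}_cX)-\tilde{\mathbb E}_cf(X)+\int_0^1\big(\Psi(\tilde{\mathbb E}_cv_t)-\tilde{\mathbb E}_c\Psi(v_t)\big)dt\Big].$$
Consequently
$$\operatorname{gap}(G,z)\le\mathbb E_B\Big[\operatorname{gap}(f,X)+\int_0^1\operatorname{gap}(\Psi,v_t)\,dt\Big].$$
For every Brownian path, Lemma 7 applies to both terms, with at most $3e^L$ units and with Lipschitz constant and diameter at most $e^{12L}$. The right side is at most $2e^{26L-K}\le e^{-K/2}$. ∎

*Proof of Theorem 1(b).* We show that no model satisfies the hypotheses of Lemma 8. Suppose that one does, and let $q'=e^{-G}$ be given by that lemma.

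Draw $z$, $T$, $o=(o_j)_{j\in J}$ and $y$ as in Section 3.2. Let $\mathcal A$ be the event that
$$q'(z)\ge\delta^2p(z),\qquad m\ge k/20,\qquad z_j\in Q_{y_j}\text{ for all }j\in J.$$
The first condition has probability at least $\delta/2-\delta^2$, by the overlap bound. The second fails with probability $e^{-\Omega(k)}$, by Lemma 5. The third fails with probability at most $2de^{-K^2/2}$. So $\Pr(\mathcal A)\ge\delta/4$.

Let $\phi$ be the density of $N(0,\sigma^2I_D)$. For a function $f\ge0$ on $\mathbb R^d$, write
$$I_f(T,o)=\int_{\mathbb R^D}f(z)\,\phi(o-z_J)\,dz_J.$$
Let $\chi(z_j)$ be the probability that block $j$ is free given $z_j$. On the set where every $o_j$, $j\in J$, is $\rho$-deep, the pair $(T,o)$ has density $I_p\prod_{j\notin J}(1-\chi(z_j))$. Therefore
$$\mathbb E\frac{I_{q'}}{I_p}\le\sum_J\int q'(z)\prod_{j\in J}\chi(z_j)\prod_{j\notin J}(1-\chi(z_j))\,dz=\int q'\le2.$$

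Call $(T,o)$ *good* if
$$\Pr(\mathcal A\mid T,o)\ge\delta/8\qquad\text{and}\qquad I_{q'}\le32I_p/\delta.$$
This has probability at least $\delta/8-\delta/16=\delta/16$. Fix $T$ for which its conditional probability is at least $\delta/16$. Then $m\ge k/20$ and $\Pr(\mathcal A\mid T)\ge\delta^2/128\ge e^{-K}$.

Let $\mathcal Y$ be the set of patterns $y$ that arise from good $o$. By Lemma 5, it has uniform measure at least $\delta/16$.

From now on $z\in\mathbb R^D$ denotes the free blocks, and the other blocks are fixed by $T$. Write $\ell_y(z)=\sum_{j\in J}\ell_{y_j}(z_j)$. On the cube, $p(z)=A_T\exp(-\sum_{j\in J}F(z_j))$ for a constant $A_T>0$. Define $G_T$ by
$$q'(z)=\delta^2A_Te^{-G_T(z)}.$$
It is a restriction of $G$ plus a constant. On $\mathcal A$ we have $G_T(z)\le\ell_y(z)\le2m$.

*Claim 1. If $y\in\mathcal Y$ and $|z|\le2\sqrt D$, then $G_T(z)\ge\ell_y(z)-m$.*

*Proof of claim.* Take a good $o$ with pattern $y$. Let $\gamma$ have density $e^{-\ell_y(z)}\phi(o-z)/Z$, where $Z$ is the normalizing constant. This is a Gaussian with covariance $\sigma^2I$ and mean $o-\sigma^2\nabla\ell_y$.

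The mean is within $\rho/2$ of $o$ in each coordinate. So it lies in the cube, and $\gamma(\prod_jQ_{y_j})\ge1-2De^{-K^2/8}\ge1/2$. Since $F\ge\ell_{y_j}$, with equality on $Q_{y_j}$,
$$A_TZ/2\le I_p\le A_TZ.$$
For the convex function $h=G_T-\ell_y$, goodness now gives
$$\gamma(h\le0)\ge\frac{\Pr(\mathcal A\mid T,o)\,I_p}{A_TZ}\ge\frac\delta{16},\qquad\int e^{-h}d\gamma=\frac{I_{q'}}{\delta^2A_TZ}\le\frac{32}{\delta^3}.$$
Apply Lemma 6 with $\Delta=3\sqrt D/\sigma$. It yields $h(z)\ge-240K^2b^{3/2}\sqrt m$. This is at least $-m$, because $b\le2K^{56}$ and $m\ge K^{173}/20$. ∎

Let $\nu$ be the law of the free blocks given $T$ and $\mathcal A$. Write $\bar z$ for its mean and $\Sigma$ for its covariance. By Lemma 5, $z-\bar z$ is $\kappa$-spread under $\nu$, so $\|\Sigma\|\le\kappa^2$. The density of $\nu$ is at most $e^K240^m$ times the uniform density.

The law $\nu$ is supported on the compact set
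$$S=\{z\in[-1,1]^D:\ G_T(z)\le2m,\ R(W_j)\le1\text{ for all }j\in J\}.$$
On $S$ every peak satisfies $|\ell_y|\le2m$. So Claim 1 gives $|G_T|\le3m$ there.

Define the test points
$$\hat z_y=\bar z+\tau\Sigma c(y).$$
They satisfy $|\hat z_y|\le2\sqrt D$. Write $\mathbb E_{\mathcal Y}$ for the uniform average over $y\in\mathcal Y$. By Lemma 5, $c(y)$ is $\kappa$-spread under this average too.

*Claim 2. $\mathbb E_{\mathcal Y}G_T(\hat z_y)\le4m$.*

*Proof of claim.* By Carathéodory's theorem, some finitely supported law on $S$ has the same moments as $\nu$ up to degree $K$. Take this law as $\Omega$, and let $\xi=z-\bar z$. Since $K$ is even, $\xi$ is still $\kappa$-spread.

For $c=c(y)$ we have $\tilde{\mathbb E}_cz=\hat z_y$, and the frozen blocks are unchanged. Apply Lemma 8 with uniform $y$, and then condition on $\mathcal Y$. This gives
$$\mathbb E_{\mathcal Y}G_T(\hat z_y)\le\mathbb E_\Omega G_T+\tau\,\mathbb E_{\mathcal Y}\big\langle c(y),\mathbb E_\Omega[\xi G_T]\big\rangle+\frac{16}\delta e^{-K/2}.$$
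Since $|\mathbb E_\Omega[\xi G_T]|\le3m\kappa$, the right side is at most $2m+3\tau\kappa^2m+1\le4m$. ∎

*Claim 3. $\mathbb E_{\mathcal Y}\ell_y(\hat z_y)\ge\tau\lambda mN/32-3m$.*

*Proof of claim.* Let $(\cdot)_x$ denote the $nm$ coordinates that belong to the $x$ variables. Then
$$\ell_y(\hat z_y)=\ell_y(\bar z)+\frac\tau n\big\langle y,(\Sigma c(y))_x\big\rangle+\tau\lambda\langle c(y),\Sigma c(y)\rangle.$$
The first term is at least $-2m$. Every row of $\Sigma$ has norm at most $\kappa^2$, so every coordinate of $\Sigma c(y)$ has mean absolute value at most $\kappa^3$. The second term thus has mean at least $-\tau\kappa^3m\ge-m$.

For the third term, let $\Gamma=\mathbb E_{\mathcal Y}[c(y)c(y)^\top]$. It has trace $mN$ and operator norm at most $\kappa^2$. The function $\Phi(z)=|\Gamma^{1/2}(z-\bar z)|$ is $\kappa$-Lipschitz, and
$$\mathbb E_{\mathcal Y}\langle c(y),\Sigma c(y)\rangle=\mathbb E_\nu\Phi^2.$$
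Under the uniform measure on the cube, $\mathbb E\Phi^2\ge mN/3$ and $\operatorname{Var}\Phi\le\kappa^2$. So its uniform mean is at least $\sqrt{mN}/2$. Concentration and the density bound on $\nu$ give
$$\nu\big(\Phi\le\sqrt{mN}/4\big)\le e^K240^m\exp\Big(-\frac{mN}{32\kappa^2}\Big)\le\frac12.$$
Hence $\mathbb E_\nu\Phi^2\ge mN/32$. ∎

The three claims imply $4m\ge\tau\lambda mN/32-4m$, that is, $\tau\lambda N\le256$. But
$$\tau\lambda N=\frac{K^3}{120n^2},\qquad n=56K\log_2K,$$
so $\tau\lambda N$ tends to infinity with $K$. This contradiction shows that every convex model with $s+d\le e^L$ and arity at most $K$ has overlap less than $e^{-L}$ with $p$.

For a general dimension $d$, take the largest power of two $K$ with $2K^{229}\le d$. Pad $p$ with independent uniform coordinates, which does not affect part (a). Then $d^\alpha=o(K)$. Integrating out the padding can only increase the overlap, and it adds at most $d$ to the size of a model. Finally, the overlap of $p$ with a mixture is at most the sum of its overlaps with the components. This sum is at most $\exp(d^\alpha-L)\le\exp(-d^\alpha)$. ∎

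## 5 Discussion

In [11], the peaks are chosen in a doubly exponential number of ways, and the obstacle to learning is lack of information. Here one explicit rule fixes all the peaks, and the obstacle is the parametrization.

The network for $V$ can be written with $\operatorname{poly}(d)$ bits. The log-concave densities given by networks of that description length form a class of size $2^{\operatorname{poly}(d)}$. The minimum distance estimate [8] therefore learns this class to error $\varepsilon$ from $\operatorname{poly}(d)/\varepsilon^2$ samples, and its output is log-concave. A learner that outputs small convex models fails with any number of samples. It also loses in likelihood, by the Bretagnolle–Huber inequality $\operatorname{ov}(p,q)\ge\frac12e^{-\operatorname{KL}(p\|q)}$.

**Corollary 9.** *Every mixture $q$ as in Theorem 1(b) satisfies $\operatorname{KL}(p\,\|\,q)\ge d^\alpha-\ln2$.*

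Some restriction on arity is necessary, since $F$ itself is a convex activation of arity $b=O(d^{1/4})$. Our exponent is small, and we do not know the best one. The proof also does not cover layers that solve large semidefinite programs.

Finally, the energy $V$ is flat on large cells, and Claim 1 uses this. A uniformly curved energy would give a model spare convexity, which it might use to imitate the peaks.

**Problem.** Suppose that $V$ is computed by a network of polynomial size and satisfies $I\preceq\nabla^2V\preceq2I$ on $\mathbb R^d$. Is the density proportional to $e^{-V}$ always within total variation distance $1/10$ of a convex model of polynomial size and bounded arity?

## References

[1] N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7, 1986.

[2] B. Amos, L. Xu and J. Z. Kolter. Input convex neural networks. *ICML*, 2017.

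[3] A. E. Black, C. Hertrich, S. Kober and G. Loho. Two linear programs are better than one. arXiv:2610.15909, 2026.

[4] C. Borell. Diffusion equations and geometric inequalities. *Potential Analysis* 12, 2000.

[5] M. Boué and P. Dupuis. A variational representation for certain functionals of Brownian motion. *Ann. Probab.* 26, 1998.

[6] S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *J. ACM* 63, 2016.

[7] Y. Chen, Y. Shi and B. Zhang. Optimal control via neural networks: a convex approach. arXiv:1805.11835, 2018.

[8] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[9] H. Fawzi. On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649, 2018.

[10] A. Gagneux, M. Massias, E. Soubies and R. Gribonval. Convexity in ReLU neural networks: beyond ICNNs? arXiv:2501.03017, 2025.

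[11] N. Goyal and L. Rademacher. Learning convex bodies is hard. *COLT*, 2009.

[12] C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.

[13] C. Hertrich and M. Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540, 2026.

[14] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[15] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30, 2007.

[16] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
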